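# NETWORKS OF LEARNING AUTOMATA IN OBLIVIOUS ENVIRONMENTS: LANGEVIN APPROXIMATION AND GLOBAL OPTIMALITY FOR MOST LEARNING PARAMETERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: *The decentralised algorithm of Phansalkar and Thathachar for networks of parametrised learning automata is analysed without any statistical assumption on the context vectors. The environment is any sequence fixed in advance, with reinforcement in $[0,1]$. The action probabilities have bounded logarithmic gradients and uniformly continuous gradients. It is shown that the Langevin approximation holds, on average over time, for all small learning parameters outside a set whose logarithmic measure is bounded independently of the environment and the horizon $T$. With Lipschitz gradients, noise level $\sigma\le1$ and a randomly drawn learning parameter, the network earns in expectation at least the fraction $\min\{1,(\sigma^2/2)\ln\ln T\}$ of the global maximum, up to an error $O(\sigma^2\ln(2/\sigma^2))$. As $\sigma\to0$, this fraction is the best possible in the worst case over networks, among all schedules chosen in advance that are small compared with $\sigma^2$.*

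## 1 INTRODUCTION:

A network of learning automata that only follows the gradient of the expected reinforcement can settle at a local maximum. Phansalkar and Thathachar [PT92, TP95] therefore added a bounding term and a random perturbation to the REINFORCE rule [W92]. Their main theorem states that, as the learning parameter $b$ tends to zero, the algorithm converges weakly to a Langevin equation. The invariant measure of this equation concentrates on the global maxima when the noise is small. The context vectors are drawn from a fixed distribution, and the theorem concerns bounded intervals of rescaled time.

Later work on algorithms of this type gives error bounds for independent data [RRT17]. It also gives bounds uniform in time for conditionally $L$-mixing data with a fixed mean gradient [CMRSZ21], limit laws for stationary data [LR21], and tracking results when the objective is driven by a Markov chain [KY20]. Each of these results rests on a statistical model of the data.

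In this paper the statistical model is removed and the algorithm is left unchanged. The environment is any *oblivious* sequence, that is, one fixed before learning starts. Under the regularity assumptions of Section 2, three results are proved.

i) The Langevin approximation holds on average over time, with a locally averaged objective, for all small $b$ outside an exceptional set. The measure of this set under $db/b$ is bounded independently of the environment and the horizon (Theorem 3.1). The theorem of [PT92] is recovered when the environment is constant.

ii) In the Lipschitz case, a randomly drawn $b$ earns in expectation the fraction $\min\{1,(\sigma^2/2)\ln\ln T\}$ of the global maximum in hindsight, up to an error that vanishes with $\sigma$ (Theorem 3.2).

iii) For suitable networks and small $\sigma$, no schedule $b(k)\le c\sigma^2$ chosen in advance guarantees an appreciably larger fraction, and a deterministic one guarantees almost nothing (Theorem 4.1).

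The fact that a bounded sequence is nearly constant at most time scales is due to Drucker [D13] and to Feige, Koren and Tennenholtz [FKT17]; see also [QV19]. In [FKT17] a random time scale is used in a specially designed bandit algorithm, and a multiscale random environment gives a lower bound. The use of Girsanov's theorem for Langevin algorithms follows [DT12, RRT17]. The postponement of errors in the proof below is related to the shifts of [AC24].

Other algorithms attain much faster rates in adversarial environments, for instance by keeping a cumulative estimate of the whole objective [ACFS02, HMMR20]. The subject here is the Langevin algorithm itself, which stores only its current state. No improvement is claimed on the known rates in $b$ for smooth problems with independent data.

## 2 NOTATION:

The network has $N$ Parametrised Learning Automata (PLAs) in all, each with $m$ actions. The $i^{th}$ PLA has state $u_i$ and chooses action $j$ with probability $g_i(j,u_i)$, independently of the others. The state of the network is $u=(u_1,\dots,u_N)\in\mathbb R^d$. A joint action $a\in A=\{1,\dots,m\}^N$ has probability

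$$G(a,u)=\prod_i g_i(a_i,u_i). \tag{2.1}$$

Two assumptions are made.

**(A1)** Each $g_i$ is positive and continuously differentiable, and $|\nabla\ln G(a,u)|\le B$ for all $a,u$.

**(A2)** Each $\nabla G(a,\cdot)$ is uniformly continuous.

There is then a continuous, concave, nondecreasing function $\omega$, with $\omega(0)=0$ and $\omega(x)\ge x$, such that

$$\Big(\sum_a|\nabla G(a,u)-\nabla G(a,u')|\Big)^2\le\omega(|u-u'|^2). \tag{2.2}$$

The *Lipschitz case* is the one in which $\omega$ can be taken linear. It includes the softmax function $g_i(j,u_i)=e^{u_{ij}}/\sum_l e^{u_{il}}$ used in [PT92].

A *table* is a vector $F\in[0,1]^A$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^A$. An *environment* is any deterministic sequence of tables $F_0,F_1,\dots$. At instant $k$ the network draws a joint action $\alpha(k)$ from $G(\cdot,u(k))$. It receives a Scalar Reinforcement Signal (SRS) $r(k)\in[0,1]$ with

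$$E[r(k)\mid \text{past},\ \alpha(k)=a]=F_k(a). \tag{2.3}$$

The past includes any random choice of learning parameters. Thus $F_k(a)$ is the expected SRS for the output that the network computes from $a$ and the $k^{th}$ context vector. The architecture enters only through these tables. Independent, identically distributed contexts correspond to $F_k\equiv F$.

Let $FS=[-L,L]^d$ be the feasible set, and put

$$f_F(u)=\sum_aF(a)G(a,u),\qquad v(F)=\max_{u\in FS}f_F(u). \tag{2.4}$$

By (A1),

$$|\nabla f_F|\le B,\qquad |f_F-f_{F'}|\le\|F-F'\|,\qquad|\nabla f_F-\nabla f_{F'}|\le B\|F-F'\|. \tag{2.5}$$

Over a horizon $T$, the mean SRS $\rho_T$ is compared with the global maximum $v_T$ of the average objective:

$$\rho_T=\frac1T\sum_{k<T}E\,r(k),\qquad v_T=\max_{u\in FS}\frac1T\sum_{k<T}f_{F_k}(u). \tag{2.6}$$

The *logarithmic measure* of a set of learning parameters is its measure under $db/b$. The $L^p$ norm of a random variable is written $\|\cdot\|_p$, and $KL$ denotes relative entropy.

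## 3 ALGORITHM AND ANALYSIS:

In vector form, the algorithm of [PT92] is

$$u(k+1)=u(k)+b\,r(k)\nabla\ln G(\alpha(k),u(k))+b\nabla H(u(k))+\sigma\sqrt b\,\xi(k), \tag{3.1}$$

where

i) $H(u)$ is the sum, over the coordinates $x$ of $u$, of $h(x)=-K(|x|-L)_+^{2n}$, with $K,L>0$ and $n$ a positive integer;

ii) the coordinates of the $\xi(k)$ are bounded and i.i.d. with mean zero and variance one, and $\xi(k)$ is independent of the past and of $(\alpha(k),r(k))$;

iii) $0<\sigma\le\sigma_0$ for a fixed $\sigma_0\ge1$, and $b$ is common to all the PLAs.

Throughout, $\beta=2/\sigma^2$. In this section the constants $C$, $C_p$ and $b_0\le1/2$ may depend on the network, $h$, the law of $\xi$, $\sigma_0$ and the initial state $u(0)$. They do not depend on the environment, on $T$, $b$ or $\sigma$, or on the parameters $\tau,\delta,\kappa,\varepsilon$ introduced below.

The Langevin equation of a table $F$ is

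$$dz=\nabla V_F(z)\,dt+\sigma\,dw,\qquad V_F=f_F+H. \tag{3.2}$$

Its drift is continuous and satisfies $u\cdot\nabla V_F(u)\le B|u|$. Its solution is therefore unique in law and does not explode. It is reversible with respect to the probability measure $\pi\propto e^{\beta V_F}du$.

The analysis has two parts. The algorithm is first compared with (3.2) on successive windows of time. The SRS earned by (3.2) during one window is then estimated.

Fix $\tau\ge1$, and let $W$ be the power of two with $\tau\le bW<2\tau$. The *windows* are the intervals $I=[lW,(l+1)W)$, $l=0,1,\dots$, contained in $[0,T)$. They cover all but a fraction $2\tau/(bT)$ of the horizon. For such a window let $F_I$ be the mean of the tables in $I$, and let

$$U_I(t)=u(lW+\lfloor t/b\rfloor),\qquad 0\le t\le bW.$$

Let $z_I$ solve (3.2) on the same time interval, with table $F_I$ and with the same initial law as $U_I$. The approximation error is

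$$D_I=\sup_\Phi|E\Phi(U_I)-E\Phi(z_I)|,\qquad D(b)=\frac WT\sum_I D_I. \tag{3.3}$$

The supremum is over measurable path functionals with values in $[0,1]$ that are 1-Lipschitz for the supremum norm.

It remains to measure the variation of the environment at each time scale. For $i\ge0$, cut $[0,T)$ into consecutive intervals of length $2^i$, the last one possibly shorter. Let $F_k^{(i)}$ be the mean of the tables over the interval containing $k$. For $0<\delta\le1$ put

$$e_i=\frac1T\sum_{k<T}\|F_k^{(i)}-F_k^{(i+1)}\|^2,\qquad R(b)=\sum_{i:\ \delta\le b2^i<\tau}e_i. \tag{3.4}$$

**Theorem 3.1:** Assume (A1) and (A2). For every environment, every $T$, all $0<\delta\le1\le\tau$ and all $b\le\min(b_0,\delta)$,

$$D(b)^4\le C\beta\tau\Big[\omega(\delta)+\frac b{\delta^2}+R(b)\Big]. \tag{3.5}$$

Moreover,

$$\int_0^\infty R(b)\,\frac{db}b\le m^N\ln\frac\tau\delta. \tag{3.6}$$

Consequently, for each $\varepsilon\in(0,1)$, the bound $D(b)\le\varepsilon$ holds for all $b\le b_0$ outside a set whose logarithmic measure is bounded independently of the environment and of $T$. In the Lipschitz case this measure is at most $C\Lambda\ln\Lambda$, where $\Lambda=2+\beta\tau/\varepsilon^4$.

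**Comment:** If $F_k\equiv F$, then $R=0$. Taking $T=W$ and $\delta=b^{1/3}$ gives $D_I^4\le C\beta\tau\,\omega(b^{1/3})$ on the first window. This is the weak convergence in Theorem 3.1 of [PT92], with a rate. The local assumptions on $g_i$ made there reduce to (A1) and (A2) by stopping. One composes $g_i$ with a smooth compactly supported map that is the identity on a large ball, which changes neither process before it leaves the ball.

Two known results are used in the proof.

**(R)** [R09] Let $S$ be $\ell^{-1/2}$ times a sum of $\ell$ i.i.d. bounded variables with mean zero and variance one. Then $S$ can be coupled with a standard normal $Z$ so that $E|S-Z|^2\le C/\ell$.

**(G)** Let $dy=\gamma_t\,dt+\sigma\,dw$, with $\gamma$ progressively measurable for a filtration in which $w$ is a Brownian motion. Let $z$ be a nonexploding solution of $dz=\Theta(z)dt+\sigma\,dw$, with $\Theta$ continuous and with the same initial law as $y$. Then, on $[0,t]$,

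$$KL(\text{law of }y\mid\text{law of }z)\le\frac\beta4\,E\int_0^t|\gamma_s-\Theta(y(s))|^2ds.$$

This is the usual entropy form of Girsanov's theorem [LS01], obtained by stopping and lower semicontinuity.

**Lemma 3.1:** For $b\le b_0$ and every $p\ge1$, $\sup_k\|u(k)\|_p\le C_p$.

**Proof:** A coordinate $x$ is mapped to $x+bh'(x)$ plus a term of size at most $C_1\sqrt b$. Define $x_b>L$ by $b|h'(x_b)|=C_1\sqrt b$. Then $x_b-L$ is a constant multiple of $b^{-1/(4n-2)}$, so the Lipschitz constant of $bh'$ on $[-x_b,x_b]$ is at most $C\sqrt b$.

For small $b$, the map $x\mapsto x+bh'(x)$ is thus nondecreasing on this interval, and it moves each endpoint inwards by $C_1\sqrt b$. Hence the interval is invariant under the algorithm. It contains the initial coordinate for small $b$, and so every increment is at most $2C_1\sqrt b$ in size.

For an integer $p$, Taylor's formula now gives

$$E[x(k+1)^{2p}\mid\text{past}]\le x^{2p}+b\big[2p\,x^{2p-1}h'(x)+C_p(1+|x|^{2p-1})\big]\le(1-Kb)x^{2p}+C_pb,$$

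where $x=x(k)$. Take $b_0\le1/K$ and iterate. ∎

**Proof of Theorem 3.1:** Fix a window $I$ and shift time so that it starts at $0$. Write $V=V_{F_I}$. Let $\ell$ be the power of two with $\delta\le b\ell<2\delta$, and put $\delta'=b\ell$. Split $I$ into $M=W/\ell\le2\tau/\delta$ blocks of length $\ell$. Let $x_j=u(j\ell)$, let $\bar F_j$ be the mean table of block $j$, and put

$$R_I=\frac1M\sum_{j<M}\|\bar F_j-F_I\|^2.$$

*Step 1: motion within a block.* By (2.3),

$$u(k+1)-u(k)=b\nabla V_{F_k}(u(k))+b\mu(k)+\sigma\sqrt b\,\xi(k),$$

where the $\mu(k)$ are martingale differences bounded by $2B$. Lemma 3.1 bounds the drift, and Burkholder's inequality bounds the two martingales. Therefore

$$O_j=\max_{j\ell\le k\le(j+1)\ell}|u(k)-x_j|\quad\text{satisfies}\quad\|O_j\|_p\le C_p\sqrt\delta. \tag{3.7}$$

Suppose that random vectors $X,X'$ satisfy $\|X\|_p\le C_p$ and $\|X-X'\|_p\le C_p\sqrt\delta$ for every $p$. Then, for every table $F$,

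$$E|\nabla V_F(X)-\nabla V_F(X')|^2\le C\omega(\delta). \tag{3.8}$$

For the part $f_F$ this follows from (2.2) and the concavity of $\omega$. For the part $H$ it follows from the Cauchy–Schwarz inequality, since the local Lipschitz constant of $\nabla H$ grows polynomially and $\delta\le\omega(\delta)$.

*Step 2: the error of a block.* Let $S_j$ be $\ell^{-1/2}$ times the sum of the $\xi(k)$ over block $j$. Apply (R) to each coordinate, using fresh randomness, to obtain a standard normal vector $Z_j$ with $E|S_j-Z_j|^2\le C/\ell$. Add independent Brownian bridges to obtain a Brownian motion $w$ whose increment over $[j\delta',(j+1)\delta']$ is $\sqrt{\delta'}Z_j$.

Define $\eta_j$ by

$$x_{j+1}-x_j=\delta'\nabla V(x_j)+\sigma\sqrt{\delta'}Z_j+\delta'\eta_j. \tag{3.9}$$

By (3.7) and Lemma 3.1, $\|\delta'\eta_j\|_p\le C_p\sqrt\delta$. Since $f_F$ is linear in $F$,

$$\eta_j=(\nabla f_{\bar F_j}-\nabla f_{F_I})(x_j)+\frac1\ell\sum_k\big[\nabla V_{F_k}(u(k))-\nabla V_{F_k}(x_j)\big]+\frac1\ell\sum_k\mu(k)+\frac{\sigma(S_j-Z_j)}{\sqrt{\delta'}},$$

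where the sums run over block $j$. The first two terms are bounded by (2.5) and (3.8). The last two have second moments at most $C/\ell$ and $C/(\ell\delta')$, and both of these are at most $Cb/\delta^2$. Hence

$$E|\eta_j|^2\le C\big[\|\bar F_j-F_I\|^2+\omega(\delta)+b/\delta^2\big]. \tag{3.10}$$

*Step 3: postponing the error.* The error of each block is now treated as a drift during the next block. Put $\eta_{-1}=0$ and $y(0)=x_0$, and let

$$dy=[\nabla V(x_j)+\eta_{j-1}]\,dt+\sigma\,dw,\qquad j\delta'\le t<(j+1)\delta'.$$

For $t$ in this interval, let $\mathcal G_t$ be generated by $w$ up to time $t$ and by the history of the network before instant $j\ell$. The drift of $y$ is adapted to $(\mathcal G_t)$. The pieces of $w$ on blocks $j,j+1,\dots$ are built from noise that is independent of that history and of the earlier pieces. Hence $w$ is a $(\mathcal G_t)$-Brownian motion.

Induction using (3.9) gives $y(j\delta')=x_j-\delta'\eta_{j-1}$. The supremum $O'_j$ of $|y(t)-x_j|$ over block $j$ therefore satisfies $\|O'_j\|_p\le C_p\sqrt\delta$. It follows that

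$$E\sup_t|U_I(t)-y(t)|\le\Big(\sum_{j<M}E(O_j+O_j')^4\Big)^{1/4}\le C(\tau\delta)^{1/4}.$$

By (G), (3.8) and (3.10),

$$KL(\text{law of }y\mid\text{law of }z_I)\le C\beta\tau\big[\omega(\delta)+b/\delta^2+R_I\big].$$

By Pinsker's inequality, the total variation distance is at most $\min(1,\sqrt{KL})\le KL^{1/4}$. Since $\beta\ge2/\sigma_0^2$, the last two displays give

$$D_I^4\le C\beta\tau\big[\omega(\delta)+b/\delta^2+R_I\big]. \tag{3.11}$$

*Step 4: summing over windows and scales.* The partitions that define $F^{(i)}$ are nested. The sequences $F^{(i)}-F^{(i+1)}$ are therefore mutually orthogonal in $\ell^2([0,T);\mathbb R^A)$, and $\sum_ie_i\le m^N$. If $\ell=2^{i_1}$ and $W=2^{i_2}$, orthogonality also gives

$$\frac WT\sum_IR_I\le\frac1T\sum_{k<T}\|F^{(i_1)}_k-F_k^{(i_2)}\|^2=\sum_{i_1\le i<i_2}e_i=R(b). \tag{3.12}$$

Jensen's inequality and (3.11) now prove (3.5). The term $e_i$ occurs in $R(b)$ exactly when $\delta2^{-i}\le b<\tau2^{-i}$. This interval has logarithmic measure $\ln(\tau/\delta)$, which proves (3.6).

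Finally, let $\zeta=\varepsilon^4/(3C\beta\tau)$, with $C$ as in (3.5). Choose $\delta\le1$ with $\omega(\delta)\le\zeta$, and put $b_1=\min(b_0,\delta,\zeta\delta^2)$. If $b\le b_0$ and $D(b)>\varepsilon$, then $b>b_1$ or $R(b)>\zeta$. By (3.6), these values have logarithmic measure at most

$$\ln(1/b_1)+m^N\zeta^{-1}\ln(\tau/\delta).$$

In the Lipschitz case $\delta$ can be taken proportional to $\min(1,\zeta)$, and the bound is at most $C\Lambda\ln\Lambda$. ∎

The SRS earned by the network is considered next.

**Theorem 3.2:** Assume (A1) and the Lipschitz case of (A2), and let $\sigma\le1$. The following hold for every environment.

(a) For each $\kappa\in(0,1]$ and each $T$,

$$\rho_T\ge\kappa\,v_T-C\,\frac{\ln\beta}\beta$$

for all $b\in[1/T,b_0]$ outside a set of logarithmic measure at most $Ce^{\kappa\beta}/\beta$.

(b) Let $T\ge b_0^{-2}$, and let $b$ be drawn once, with $\ln b$ uniform on $[\ln(1/T),\ln b_0]$. Then, with the expectation in $\rho_T$ also taken over $b$,

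$$\rho_T\ge\min\Big\{1,\frac{\sigma^2}2\ln\ln T\Big\}\,v_T-C\sigma^2\ln\frac2{\sigma^2}. \tag{3.13}$$

**Comment:** With $\kappa=1$, part (a) says that the network is within $O(\sigma^2\ln(2/\sigma^2))$ of the global maximum except on a set of bounded logarithmic measure. The range $[1/T,b_0]$ has logarithmic measure about $\ln T$, so the exceptional proportion tends to zero as $T$ grows.

The proof needs an estimate for (3.2) that is valid before equilibrium is reached. It is a variant of the bounded perturbation argument of [HS87], and it uses two more known results.

**(F)** [W00] If (3.2) is started from $\pi$ and $\Psi$ is bounded and measurable, then

$$\ln E\exp\Big(-\int_0^t\Psi(z(s))ds\Big)\le-t\inf_\phi\Big\{\int\Psi\phi^2d\pi+\frac1\beta\int|\nabla\phi|^2d\pi\Big\},$$

where $\phi\in H^1(\pi)$ and $\int\phi^2d\pi=1$.

**(P)** [B99] A log-concave probability measure on the line has Poincaré constant at most 12 times its variance. By tensorisation, the probability measure $\nu\propto e^{\beta H}du$ satisfies $\mathrm{Var}_\nu\phi\le C\int|\nabla\phi|^2d\nu$, uniformly in $\beta\ge2$.

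**Lemma 3.2:** Let $\beta\ge2$ and $\tau\ge1$, and let $z$ solve (3.2) with $z(0)=x$. Then

$$\frac1\tau E\int_0^\tau f_F(z(s))ds\ge\min\Big\{v(F),\frac{\ln\tau}\beta\Big\}-C(1+|x|^{4n})\frac{\ln\beta}\beta.$$

**Proof:** Write $f=f_F$ and $v=v(F)$. The claim is trivial for $\tau\le\beta$. Let $\tau>\beta$, and put $t=\tau-1\ge\tau/2$.

By Itô's formula, $E|z(s)|^{4n}\le C(1+|x|^{4n})$ for $s\le1$. Let $\mathcal N$ be the normal law with mean $x$ and covariance $\sigma^2$ times the identity. By (G) with $\Theta=0$, the law of $z(1)$ has relative entropy at most $C\beta(1+|x|^{4n})$ with respect to $\mathcal N$. Also $\ln(d\mathcal N/d\pi)\le C\beta+\beta|H|$. Hence

$$J=KL(\text{law of }z(1)\mid\pi)\le C\beta(1+|x|^{4n}).$$

By the Markov property, $J$ is also the relative entropy of the path on $[1,\tau]$ with respect to the stationary path. Apply the entropy inequality $E_PX\le KL(P\mid P')+\ln E_{P'}e^X$, and then (F) with $\Psi=\beta^2f/t$. This gives

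$$\frac1tE\int_1^\tau f(z(s))ds\ge\inf_\phi\Big\{\int f\phi^2d\pi+\frac t{\beta^3}\int|\nabla\phi|^2d\pi\Big\}-\frac J{\beta^2}. \tag{3.14}$$

If $\int|\nabla\phi|^2d\pi>\beta^3/t$, the expression in braces exceeds one. Otherwise, let $\psi$ be the constant multiple of $\phi$ for which $\phi^2d\pi=\psi^2e^{\beta f}d\nu$. Since $f\ge0$, it follows that $\int|\nabla\psi|^2d\nu\le\beta^3/t$. By (P), $\mathrm{Var}_\nu\psi\le C\beta^3/t$.

Fix a maximiser of $f$ on $FS$, and let $Q$ be the set of points of $FS$ within $1/\beta$ of it in every coordinate. Then $\nu(Q)\ge\beta^{-d}/C$, and $f\ge v-C/\beta$ on $Q$. Hence $\int_Q\psi^2d\nu\le Ce^{-\beta v}$. The mean $\bar\psi=\int\psi\,d\nu$ satisfies

$$\bar\psi^2\,\nu(Q)\le2\int_Q\psi^2d\nu+2\,\mathrm{Var}_\nu\psi.$$

By Jensen's inequality, therefore,

$$\exp\Big(-\beta\int f\phi^2d\pi\Big)\le\int e^{-\beta f}\phi^2d\pi=\bar\psi^2+\mathrm{Var}_\nu\psi\le C\beta^{d+3}\big(e^{-\beta v}+\tau^{-1}\big).$$

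So the infimum in (3.14) is at least $\min\{v,\beta^{-1}\ln\tau\}-C\beta^{-1}\ln\beta$. Passing from the mean over $[1,\tau]$ to the mean over $[0,\tau]$ loses at most $1/\tau\le1/\beta$. ∎

**Proof of Theorem 3.2:** Consider a window $I$, with the notation used for Theorem 3.1. In $E\,r(k)=Ef_{F_k}(u(k))$, replace $u(k)$ by $x_j$ and average over the block. Then replace $\bar F_j$ by $F_I$, and $x_j$ by $u(k)$ again. By (2.5) and (3.7), the mean of $E\,r(k)$ over $I$ is within $C\sqrt\delta+\sqrt{R_I}$ of $E\Phi(U_I)$, where

$$\Phi(U)=\frac1{bW}\int_0^{bW}f_{F_I}(U(t))dt.$$

The functional $\Phi/(1+B)$ is admissible in (3.3). Lemmas 3.1 and 3.2 therefore give

$$E\Phi(U_I)\ge\min\{v(F_I),\beta^{-1}\ln\tau\}-C\beta^{-1}\ln\beta-(1+B)D_I.$$

Now $\min\{v,s\}\ge v\min\{1,s\}$ for $v\in[0,1]$ and $s\ge0$. Also $(W/T)\sum_Iv(F_I)\ge v_T-W/T$. Sum over the windows and use (3.5) and (3.12). For $b\le\min(b_0,\delta)$ this gives

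$$\rho_T\ge\min\Big\{1,\frac{\ln\tau}\beta\Big\}v_T-C\frac{\ln\beta}\beta-\frac{2\tau}{bT}-C\Big(\beta\tau\Big[\delta+\frac b{\delta^2}+R(b)\Big]\Big)^{1/4}. \tag{3.15}$$

The terms $\sqrt\delta$ and $\sqrt{R(b)}$ have been absorbed in the last one, since $\delta\le1$ and $R(b)\le m^N$.

For (a), take $\tau=\beta^{-7}e^{\kappa\beta}$ and $\delta=e^{-\kappa\beta}$. If $\tau<1$, then $\kappa<7\beta^{-1}\ln\beta$ and the claim is trivial. Otherwise (3.15) gives the claim for every $b\le b_0$ with

$$\beta\tau/T\le b\le\delta^3\qquad\text{and}\qquad R(b)\le\beta^{-5}\tau^{-1}.$$

By (3.6), the remaining $b\in[1/T,b_0]$ have logarithmic measure at most

$$\ln(\beta\tau)+3\beta+m^N\beta^5\tau\ln(\tau/\delta)\le4\beta+2m^N\beta^6\tau\le Ce^{\kappa\beta}/\beta.$$

For (b), take $\kappa=\min\{1,\beta^{-1}\ln\ln T\}$, so that $e^{\kappa\beta}\le\ln T$. The interval $[1/T,b_0]$ has logarithmic measure at least $\frac12\ln T$. Hence $b$ falls in the exceptional set of (a) with probability at most $C/\beta$. Since the SRS is nonnegative, (3.13) follows. ∎

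**Corollary 3.1:** Under the assumptions of Theorem 3.2, let $T$ be large, take $\sigma^2=2/\ln\ln T$, and draw $b$ as in (b). Then, in every environment,

$$v_T-\rho_T\le C\,\frac{\ln\ln\ln T}{\ln\ln T}.$$

Suppose further that the algorithm is restarted from $u(0)$ in stages of lengths $T_0,T_0+1,\dots$, with $T_0$ large and with these choices made afresh in each stage. Then, in every environment,

$$\liminf_{T\to\infty}\Big(\frac1T\sum_{k<T}r(k)-v_T\Big)\ge0\quad\text{almost surely.}$$

**Proof:** The first claim is (3.13). For the second, subtract from the total SRS of stage $l$ its conditional mean given the earlier stages. These martingale differences are $O(l)$, while the first $l$ stages have total length of order $l^2$. Since $\sum l^2/l^4<\infty$, their sum is $o(l^2)$ almost surely.

By the first claim, each conditional mean is within $o(l)$ of the maximum over $FS$ of the objective summed over that stage. A sum of maxima is at least the maximum of the sum, and the last incomplete stage is a vanishing fraction of the horizon. ∎

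## 4 AN EXAMPLE:

This section describes a problem with two context vectors, in which the network is started near a local maximum. It shows that the exceptional set is unavoidable and that the fraction in (3.13) is sharp. The learning parameter in (3.1) may now vary with time. A *schedule* is a sequence $b(k)\ge0$ that is deterministic or is drawn at random before learning starts. The environment may depend on the law of the schedule, but not on its realisation.

**Theorem 4.1:** Let $0\le\kappa<1$ and $\varepsilon>0$. There are a softmax network, a bounding function $h$, an initial state, and constants $c,\sigma_1>0$ with the following property. Let $\sigma\le\sigma_1$ and $\ln T\le e^{\kappa\beta}$. For every schedule with $b(k)\le c\sigma^2$ there is an environment in which

$$v_T\ge1-\varepsilon\qquad\text{and}\qquad\rho_T\le\kappa+\varepsilon. \tag{4.1}$$

For deterministic schedules the same holds for every $T$, even with $\kappa=0$.

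**Comment:** It follows that the exponent $\kappa\beta$ in Theorem 3.2(a) cannot be replaced by $\kappa'\beta$, with $\kappa'<\kappa$, for all networks. Otherwise, choose a positive $\kappa''\in(\kappa',\kappa)$, let $T=\lfloor\exp(e^{\kappa''\beta})\rfloor$, and draw $\ln b$ uniformly from $[\ln(1/T),\ln(c\sigma^2)]$. As $\sigma\to0$, the exceptional set would have vanishing probability. This contradicts Theorem 4.1 for $\kappa''$ and small $\varepsilon$.

**Proof:** Fix a small $\eta>0$ with $\theta=\kappa+6\eta\le1$. Take $m=2$ and $K=n=1$, and put $\gamma=\eta/(4N)$. Choose $N$ and then $L$ so that

$$\sqrt{2N}\,4^{-N}\le\gamma\eta^3,\qquad e^{-2L}\le\gamma. \tag{4.2}$$

The constants in this proof depend only on $\kappa$, $\eta$ and the law of $\xi$. The constants $c$ and $\sigma_1$ are at most one and are taken small enough.

The context at instant $k$ is $\chi_k\in\{0,1\}$. The SRS is $\theta$ for the joint action $(1,\dots,1)$, $\chi_k$ for $(2,\dots,2)$, and zero otherwise. Put $q_i=g_i(2,u_i)$ and

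$$P=\prod_i(1-q_i),\qquad Q=\prod_iq_i,\qquad Y=\theta P+H.$$

Then $V_{F_k}=Y+\chi_kQ$, $PQ\le4^{-N}$ and $|\nabla Q|\le\sqrt{2N}\,Q$.

Call $\{Y>\theta-\eta\}$ the *core* and $\{\eta\le Y\le\theta-\eta\}$ the *shell*. The initial state is $u_{i1}=L$, $u_{i2}=-L$ for all $i$, and it lies in the core. At the opposite corner of $FS$, $Q\ge1-\eta$. The *duration* of a set of instants is the sum of $b(k)$ over it. In Steps 2 and 3 the schedule and the contexts are fixed.

*Step 1: the shape of $Y$.* Suppose that $|\nabla Y|\le\gamma\theta P$ at some point. The partial derivatives are

$$\frac{\partial Y}{\partial u_{i1}}=\theta Pq_i+h'(u_{i1}),\qquad\frac{\partial Y}{\partial u_{i2}}=-\theta Pq_i+h'(u_{i2}).$$

If $u_{i1}\le L$, then $h'(u_{i1})\ge0$ and so $q_i\le\gamma$. The same follows if $u_{i2}\ge-L$. In the remaining case $q_i\le e^{-2L}\le\gamma$. Hence every coordinate has $|h'|\le2\gamma$ and $|h|=h'^2/4\le\gamma^2$. Thus $Y\ge\theta-N\gamma-2N\gamma^2>\theta-\eta$, and the point lies in the core.

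In particular, $\nabla Y$ has no zero outside the core. Since $|\nabla Y|\to\infty$ at infinity, $|\nabla Y|\ge c_1>0$ outside the core. On the compact set $\{Y\ge\eta\}$ one has $\theta P\ge\eta$, so $Q\le4^{-N}/\eta\le\eta$. With (4.2) this gives

$$|\nabla Y|\ge\gamma\eta\quad\text{and}\quad|\nabla Q|\le\eta|\nabla Y|\qquad\text{on the shell.} \tag{4.3}$$

*Step 2: a short run of zeros returns the network to the core.* Since $u\cdot\nabla H\le-2|u|^2+C|u|$, for small $\sigma$

$$E[|u(k+1)|^2\mid\text{past}]\le(1-b(k))|u(k)|^2+Cb(k).$$

Hence $EY(u(k))\ge-C$ for all $k$.

Write $b=b(k)$ and $\Delta Y=Y(u(k+1))-Y(u(k))$. The gradient of $Y$ is globally Lipschitz. If $\chi_k=0$ and $u(k)$ is outside the core, then for small $\sigma$

$$E[\Delta Y\mid\text{past}]\ge b|\nabla Y|^2-C\big(b^2|\nabla Y|^2+b^2+b\sigma^2\big)\ge bc_1^2/2.$$

Consider an interval of duration at least $s$ on which $\chi_k=0$. Since $Y\le1$, optional stopping shows that the core is missed throughout this interval with probability at most $C/s$. Fix $s\ge1$ so that this is at most $\eta$.

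*Step 3: the network then stays near the core, whatever the contexts.* Let $\lambda=(1-2\eta)\beta$. On $\{Y\ge\eta\}$ a step has length at most $C\sigma\sqrt b$, because $b\le c\sigma^2$. There, $\Delta Y=\sigma\sqrt b\,\nabla Y\cdot\xi(k)+O(b)$ and $\lambda|\Delta Y|\le C\sqrt c$. Moreover,

$$E[\Delta Y\mid\text{past}]\ge b\,\nabla Y\cdot(\nabla Y+\chi_k\nabla Q)-Cb\sigma^2,\qquad E[(\Delta Y)^2\mid\text{past}]\le b\sigma^2\big(|\nabla Y|^2+C\sqrt c\big).$$

Use $e^{-x}\le1-x+\frac12x^2e^{|x|}$ and $\lambda\sigma^2/2=1-2\eta$. Then

$$E[e^{-\lambda\Delta Y}\mid\text{past}]\le1-\lambda b\Big[2\eta|\nabla Y|^2+\chi_k\nabla Y\cdot\nabla Q-C(\sigma^2+\sqrt c)\Big].$$

By (4.3), the bracket is nonnegative on the shell when $c$ and $\sigma$ are small. In the core it is at least $-C$. Thus, until $Y$ falls below $\eta$, the process $e^{-\lambda Y(u(k))}$ gains at most $C\beta b(k)e^{-\lambda(\theta-\eta)}$ per step in conditional mean.

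Put $t=e^{(\kappa+\eta)\beta}$, and note that $\lambda(\theta-2\eta)\ge(\kappa+2\eta)\beta$. Starting from the core, optional stopping and Markov's inequality show that $Y$ falls below $\eta$ within duration $t$ with probability at most

$$(1+C\beta t)\,e^{-\lambda(\theta-2\eta)}\le(1+C\beta)e^{-\eta\beta}\le\eta$$

for small $\sigma$.

Call an instant $k$ *covered* in either of two cases:

i) $[0,k)$ has duration at most $t$;

ii) there is an interval $[k_1,k_2)\subset[0,k)$ of duration at least $s$ on which the contexts are zero, and $[k_1,k)$ has duration at most $t$.

At a covered instant, $Y(u(k))\ge\eta$ with probability at least $1-2\eta$, by Steps 2 and 3. On this event $f_{F_k}(u(k))\le\theta+\eta$. Hence

$$E\,r(k)\le\kappa+9\eta\qquad\text{at every covered instant.} \tag{4.4}$$

*Step 4: deterministic schedules.* Cut $[0,T)$ from the left into intervals of duration between $s$ and $s+1$, leaving a remainder of duration less than $s$. Form consecutive groups of $\lceil1/\eta\rceil$ intervals. In each complete group, set $\chi_k=0$ on an interval with the fewest instants. Set $\chi_k=1$ elsewhere.

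The fraction of zeros is at most $\eta$, so $v_T\ge1-2\eta$. For small $\sigma$ one has $2\lceil1/\eta\rceil(s+1)\le t$, so every instant is covered. By (4.4), (4.1) holds for every $T$ if $\eta$ is small.

*Step 5: random schedules.* Let $J=\lceil\log_2T\rceil+1\le4e^{\kappa\beta}$. Mark each dyadic interval $[l2^i,(l+1)2^i)$, $0\le i<J$, with probability $\eta/J$, independently of the others and of the schedule. Put $\chi_k=0$ exactly when $k$ lies in a marked interval. Then $\mathrm{Prob}\{\chi_k=0\}\le\eta$.

Fix a realisation of the schedule, and an instant $k<T$ such that $[0,k)$ has duration greater than $t$. Let $M=\lceil(J/\eta)\ln(1/\eta)\rceil$. For small $\sigma$, $M(2s+1)\le t$. Going back from $k$, one can therefore cut $M$ consecutive intervals, each of duration between $2s$ and $2s+1$.

Split each of them at the midpoint of the smallest dyadic interval containing it, and keep a part of duration at least $s$. This part is adjacent to the midpoint, so it fills more than half of the smallest dyadic interval that contains it. The $M$ parts are disjoint, and so these $M$ dyadic intervals are distinct.

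If one of them is marked, then $k$ is covered. This fails with probability at most $(1-\eta/J)^M\le\eta$. By (4.4), the mean of $\rho_T$ over the marks is at most $\kappa+10\eta$.

By Markov's inequality, the fraction of zeros is at most $\sqrt\eta$ with probability at least $1-\sqrt\eta$. Some realisation of the marks therefore has

$$v_T\ge1-\eta-\sqrt\eta,\qquad\rho_T\le\frac{\kappa+10\eta}{1-\sqrt\eta}.$$

This gives (4.1) for small $\eta$. ∎

## 5 CONCLUSIONS:

Under (A1) and (A2), the Langevin approximation of a network of PLAs holds on average over time in every oblivious environment, apart from a set of small learning parameters of bounded logarithmic measure. In the Lipschitz case, a single random draw of $b$ makes the network nearly globally optimal in expectation, for small $\sigma$ and long horizons. It needs no extra memory and no communication during learning. The price of dropping the statistical model is a horizon $T$ with $\ln\ln T$ about $2/\sigma^2$. In the worst case over networks, this horizon is necessary for schedules chosen in advance that are small compared with $\sigma^2$. Environments that react to the actions of the network, and learning parameters that depend on the observed SRS, are not covered.
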